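# Equations and Facets of the Dial-a-Ride Polytope with Spare Vehicles

Claude

*Autonomous unpublished manuscript*

## Abstract

The dial-a-ride polytope is the convex hull of the arc vectors of all solutions that respect pairing, precedence, capacity, time window, duration and ride time constraints. We study it for identical vehicles and travel times that satisfy the triangle inequality. If the fleet exceeds the minimum by two vehicles, the affine hull is determined by the routes with at most four users and can be computed in polynomial time. Three users do not suffice, and with one spare vehicle computing the dimension is NP-hard. For fixed $s$ and with $s+2$ spare vehicles, every supporting inequality with non-negative coefficients on $s$ users can be decomposed in polynomial time into facet-defining inequalities and a valid equation. A class of facets containing all those that arise in this way can be separated exactly in polynomial time. All the algorithms apply to an unlimited fleet.

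*Subject classifications:* Transportation: vehicle routing. Programming: integer, facets.

## 1 Introduction

The Dial-a-Ride Problem (DARP) asks for vehicle routes that carry $n$ users from their origins to their destinations within time windows and a maximum ride time. Cordeau (2003) gave a branch-and-cut algorithm for it, based on several families of valid inequalities. He left open whether they define facets of the DARP polytope.

The obstacle is not specific to these inequalities. A facet proof starts from the affine hull, and time constraints create equations that depend on the numerical data. For a single vehicle with time windows, even the dimension is NP-hard to compute. Polyhedral studies of pick-up and delivery problems have therefore concentrated on models without time constraints.

We show that a few vehicles beyond the minimum remove this obstacle, with every constraint of the DARP kept. Assume identical vehicles and the triangle inequality. Our two main results are the following.

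1. **Equations (Theorem 1).** With two spare vehicles, the routes with at most four users determine all valid equations.
2. **Facets (Theorem 2).** Say that a valid inequality has *order at most $s$* if some routes, serving at most $s$ users in total, force it to be tight. With $s+2$ spare vehicles, the points satisfying all such inequalities have a linear description of size $n^{O(s)}$ in an extended space. For fixed $s$, any other point can be cut off in polynomial time by an equation or a facet of the full DARP polytope.

The second result is not tied to a template. It covers all supporting inequalities on a bounded number of users. It also covers those with non-negative integer coefficients and a bounded right-hand side, whatever their support.

We also explain why the answers are algorithmic. The dimension can encode a Betti number, and the equations can require exponentially large coefficients. We then return to Cordeau's inequalities. With two spare vehicles, none of his subtour elimination, generalized order or order matching constraints defines a facet in the vehicle-indexed space. With four spare vehicles and fixed capacity, one can decide in polynomial time whether a ride time inequality of any length defines a facet in the arc space.

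Section 2 reviews related work and Section 3 defines the polytope. Sections 4 and 5 treat equations and facets, and Section 6 examines the known inequalities. Section 7 gives the hardness results, and Section 8 concludes.

## 2 Literature Review

Single-vehicle polytopes with precedence constraints were studied by Balas et al. (1995), Ruland and Rodin (1997) and Dumitrescu et al. (2010). Their models have neither capacities nor time constraints. Ascheuer et al. (2000) proved that the dimension problem is strongly NP-hard for the asymmetric TSP with time windows.

The closest positive result is due to Kallehauge et al. (2007). They determined the dimension of a polytope for vehicle routing with time windows and gave conditions under which lifted path inequalities define facets. In that problem a request has one node, so a usable arc between two customers is isolated by the route that serves just these two. In the DARP, a shared ride uses several arcs together, and this argument fails.

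For the DARP and the pick-up and delivery problem with time windows, Ropke et al. (2007) introduced two-index formulations and further cuts. Ropke and Cordeau (2009) showed that some known cuts are implied by the set partitioning relaxation, and the route-by-route argument of Proposition 9 is in the same spirit. Recent exact methods use fragments (Rist and Forbes, 2021) or events (Gaul et al., 2025; Golak and Schulz, 2026). We know of no earlier polynomial method for the affine hull or for facets of the DARP polytope with its time constraints.

Carr (2004) separated in polynomial time all symmetric TSP inequalities with a backbone of bounded size. Generating cuts by linear programming over a small image of the problem is the local cut idea of Applegate et al. (2001). Obtaining a facet as a vertex of a normalized polar is also a known technique (see Conforti and Wolsey, 2019). What we add is a small and exact description of the relevant cones of the original polytope, so that the cuts are facets of that polytope.

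## 3 Formulation

Let $P=\{1,\dots,n\}$ be the set of users. User $i$ has a pick-up node $i$, a drop-off node $i'=n+i$ and an integer load $q_i\ge1$. The node set is $N=P\cup D\cup\{0,2n+1\}$, where $D$ contains the drop-off nodes and $0$, $2n+1$ are the depots. For $S\subseteq P$, let $N(S)=\{i,i':i\in S\}$. There are $m$ identical vehicles. All data are rational, service times $d_i$ and travel times $t_{ij}$ are non-negative, and travel times satisfy the triangle inequality.

A *route* is a path from $0$ to $2n+1$ whose inner nodes are the nodes of a non-empty set of users, with each pick-up before the corresponding drop-off. It is *feasible* if its load never exceeds $Q$ and its nodes have service start times $B_i\in[e_i,l_i]$ such that

$$B_j\ge B_i+d_i+t_{ij},\qquad B_{i'}-B_i-d_i\le L,\qquad B_{2n+1}-B_0\le T$$

for its arcs $(i,j)$ and its users $i$. Feasibility can be tested by linear programming.

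A *plan* $Y$ is a set of feasible routes with disjoint user sets. We write $U(Y)$ for its users and $x(Y)$ for its arc incidence vector. A *solution* is a plan that serves all users with at most $m$ routes. We assume that one exists, and study

$$\mathcal P=\operatorname{conv}\{x(X):X\text{ is a solution}\}.$$

The coordinates are the total arc flows $x_{ij}=\sum_kx^k_{ij}$ of Cordeau's model, without the arc $(0,2n+1)$ of idle vehicles.

Let $m_0$ be the least number of routes that can serve all users. The *reserve* is $\rho=m-m_0$. Any solution with idle vehicles certifies a lower bound on $\rho$. Since $\mathcal P$ is the same for all $m\ge n$, an unlimited fleet meets every lower bound on $\rho$ assumed below.

We write (C29)–(C40) for inequalities (29)–(40) of Cordeau (2003). The last of these is the ride time inequality. It states that if a path from $i$ to $i'$ with $p$ inner nodes takes longer than $L$, then at most $p-1$ of its $p+1$ arcs are used. The others do not involve time, and those we need are recalled in the appendix.

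For $S\subseteq P$, let $Y-S$ be obtained from $Y$ by skipping the nodes of $N(S)$ and discarding the routes that become empty.

**Proposition 1.** *If $Y$ is a plan, so is $Y-S$. Every plan with at most $\rho$ routes is contained in a solution.*

**Proof.** Keep the service times of the remaining nodes. They are feasible by the triangle inequality, and no load increases. For the second claim, take a solution $X$ with $m_0$ routes and form $Y\cup(X-U(Y))$. $\square$

In particular, the route $(0,i,i',2n+1)$ is feasible. Denote its vector by $z_i$, and set

$$z=\sum_{i\in P}z_i,\qquad v(Y)=x(Y)-\sum_{i\in U(Y)}z_i .$$

Then $v$ is additive over routes, and $x(X)=z+v(X)$ for every solution $X$.

**Proposition 2.** *Let $S$ and $S'$ be disjoint sets of users of a plan $Y$. If no arc of $Y$ joins $N(S)$ and $N(S')$ in either direction, then*

$$v(Y)=v(Y-S)+v(Y-S')-v(Y-S-S').\tag{1}$$

**Proof.** Call a maximal sequence of consecutive nodes of $N(S)$ on a route a *block*. Deleting $S$ removes the arcs that enter, lie in or leave each block. It adds the arc from the predecessor of the block to its successor, unless both are depots. No such predecessor or successor belongs to $N(S')$. Hence $Y$ and $Y-S'$ have the same blocks, with the same predecessors and successors, and

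$$x(Y)-x(Y-S)=x(Y-S')-x(Y-S-S').$$

Subtracting $\sum_{i\in S}z_i$ from both sides gives (1). $\square$

## 4 Valid Equations

### 4.1 The affine hull

Let $V_S$ be the linear span of the vectors $v(r)$, where $r$ ranges over the feasible routes with at most four users, none of them in $S$. Write $V=V_\emptyset$.

**Proposition 3.** *If a plan $Y$ serves no user of $S$, then $v(Y)\in V_S$.*

**Proof.** By additivity, it suffices to consider one route. We use induction on its number $h$ of users, the case $h\le4$ being the definition. The route has $2h-1$ arcs between user nodes. For $h\ge5$ we have $\binom h2>2h-1$, so some two users $i$ and $j$ are joined by no arc. Identity (1), applied to $\{i\}$ and $\{j\}$, expresses the vector of the route through those of three smaller feasible routes. $\square$

**Theorem 1.** *If $\rho\ge2$, then $\operatorname{aff}\mathcal P=z+V$. The dimension of $\mathcal P$ and a complete system of valid equations can then be computed in polynomial time.*

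**Proof.** Proposition 3 gives $\mathcal P\subseteq z+V$. Conversely, let $r$ be a feasible route and $i$ one of its users. Let $X_0$ be a plan that serves the users outside $r$ with at most $m_0$ routes. Adding $r$ to $X_0$ gives a solution. So does adding $r-\{i\}$ together with the route that serves $i$ alone. The two solution vectors differ by $v(r)-v(r-\{i\})$.

Deleting the users of $r$ one at a time shows that $v(r)$ is a sum of differences of solution vectors. Hence $V$ is the direction space of $\mathcal P$. Finally, there are $O(n^4)$ routes with at most four users, and it remains to test them and apply Gaussian elimination. $\square$

**Example 1.** Routes with four users are needed, even when $Q=3$. Place all nodes at one point, with unit loads and service times, and let $L$, $T$ and the depot windows be non-binding. Fix the service times of $1,2,3,1',4,2',3',4'$ at $1,\dots,8$, in this order. Each non-empty set of users then has exactly one feasible route. The expression

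$$x_{12}-x_{21'}+x_{32'}-x_{23}+x_{3'4'}-x_{43'}$$

equals $0$ on the fourteen routes with at most three users, and $1$ on the route with four.

**Example 2.** The equations can raise the lower bound by a factor of $n/2$. Let $n\ge4$ be even. Place the depots and pick-ups at one point, and the drop-offs at a second point at distance $1$. Take unit loads and service times, $Q=n$, $L=2$, no other binding time constraint, and costs equal to distances.

At most one node can lie between $i$ and $i'$. Every feasible route therefore consists of trips $(i,i')$ and $(i,j,i',j')$, and the optimal cost is $n$. The equations $x_{ij}=x_{ji'}$, for distinct $i,j\in P$, hold on $z+V$. For a non-negative point of $z+V$, at least half of the $n$ units leaving pick-up nodes thus go to $D$. The same amount leaves $D$, so the cost is at least $n$.

Now average all single routes that make every pick-up before any drop-off. The resulting point has cost $2$ and uses only arcs that occur in feasible routes. It satisfies every inequality that remains valid without the ride time limit, including (C29)–(C39) and the rounded capacity inequalities. Its entries are at most $1/n$, and every path in (C40) has $p\ge2$, so it also satisfies (C40).

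### 4.2 The dimension as a Betti number

Let $G=(P,E)$ be a graph with a proper coloring $c:P\to\{1,2,3\}$. Define an instance with an unlimited fleet, unit loads, zero service times, $Q=L=3$, $T=7$ and depot windows $[0,7]$. Node $i$ must be served at time $c(i)$, and node $i'$ at time $c(i)+3$. The travel time between distinct nodes is $2$ if they belong to different non-adjacent users, and $1$ otherwise. These times form a metric.

**Proposition 4.** *For this instance, $\dim\mathcal P=2|E|-n+\beta_0-\beta_1$, where $\beta_0$ and $\beta_1$ are the rational Betti numbers of the clique complex of $G$.*

**Proof.** Any two users have nodes whose service times differ by at most $1$, so non-adjacent users cannot share a route. Every clique can be served in the order of its service times. The feasible routes thus correspond to the vertices, edges and triangles of $G$, which we write in increasing order of color.

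Let $\mathbf e_{ab}$ be the unit vector of arc $(a,b)$. For an edge $ij$, set $\eta(ij)=\mathbf e_{ji'}-\mathbf e_{jj'}$. Comparing arcs gives, for each triangle $ijk$,

$$v(ijk)=v(ij)+v(jk)+\eta(ik)-\eta(ij)-\eta(jk).\tag{2}$$

The $2|E|$ vectors $v(ij)$ and $\eta(ij)$ are linearly independent. Indeed, arc $(i,j)$ occurs only in $v(ij)$, and among the vectors $\eta$, arc $(j,i')$ occurs only in $\eta(ij)$. Up to sign, the last three terms of (2) form the simplicial boundary $\partial_2$ of the triangle. Hence $\dim V=|E|+\operatorname{rank}\partial_2$, and $\operatorname{rank}\partial_2=|E|-n+\beta_0-\beta_1$. $\square$

**Proposition 5.** *For every $k\ge1$, there is such an instance with $O(k)$ users and the following property. Consider any finite system of valid inequalities with integer coefficients whose solution set lies in $\operatorname{aff}\mathcal P$. One of these inequalities involves more than $k$ users and has a coefficient of absolute value at least $2^k/12$.*

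**Proof.** Take $k$ Möbius bands and glue the boundary of each to the core circle of the next. Let $C_0$ be the core of the first band and $C_j$ the boundary of the $j$th. The resulting space deformation retracts to $C_0$, and with suitable orientations $C_j$ is homologous to $2^jC_0$.

Triangulate the space with $O(k)$ simplices so that the $C_j$ are disjoint cycles of length three, and subdivide barycentrically. The result is the clique complex of a graph $G$, properly colored by the dimensions of the original simplices. Each $C_j$ now has six edges.

For $a\in V^\perp$, identity (2) shows that $\gamma_a(ij)=a\cdot\eta(ij)$ is a cocycle. By the linear independence above, every cocycle arises in this way, including one that does not vanish on $C_0$. The normals of the implicit equalities of the given system span $V^\perp$. One of them, $a$, therefore has $\gamma_a(C_0)\neq0$.

By integrality, $|\gamma_a(C_j)|\ge2^j$ for $j=0,\dots,k$. Each $\gamma_a(C_j)$ is a signed sum of twelve coefficients of $a$, on arcs that leave pick-up nodes of users in $C_j$. Both claims follow. $\square$

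Thus no family of cuts with polynomially bounded integer coefficients describes even the affine hull of every DARP polytope.

## 5 Facets

### 5.1 Inequalities of bounded order

A valid inequality $a\cdot x\le b$ is *supporting* if some solution satisfies it with equality. It is *anchored* at a plan $Z$ if every solution that contains the routes of $Z$ does so. It has *order at most $s$* if it is anchored at a plan with at most $s$ users. We use this notion only when $\rho\ge s\ge1$, so that such a plan is contained in a solution.

**Proposition 6.** *Let $\rho\ge s$. A supporting inequality $a\cdot x\le b$ has order at most $s$ in each of the following cases:*

*(a) $a\ge0$, and the arcs with non-zero coefficients meet the nodes of at most $s$ users;*

*(b) $a$ is a non-negative integer vector and $2b\le s$;*

*(c) every arc with a non-zero coefficient has an end in $N(S)$, for some $S$ with $5|S|\le s$.*

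**Proof.** Let $X$ be a solution at which equality holds. In cases (a) and (b), retain only the users met by arcs of $X$ with positive coefficients. There are at most $s$ of them, and the resulting plan $Z$ still contains these arcs. Any solution that contains $Z$ has value at least $b$, and hence exactly $b$.

In case (c), retain $S$ and the at most $4|S|$ other users with a node adjacent to $N(S)$ in $X$. Any solution that contains the resulting plan uses the same arcs at $N(S)$ as $X$. $\square$

A valid inequality of one of these three types becomes supporting, and keeps its type, when its right-hand side is lowered as far as possible.

### 5.2 Anchored inequalities

For $S\subseteq P$, let $\mathcal Y_S$ be the set of plans that serve all users of $S$ and in which every other user served has a node adjacent to a node of $N(S)$. Such a plan has at most $|S|$ routes and at most $5|S|$ users. For $|S|\le s$, there are $n^{O(s)}$ candidates, and they can be enumerated.

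**Proposition 7.** *Let $\rho\ge s+2$, let $Z$ be a plan with at most $s$ users, and put $S=U(Z)$. An inequality $a\cdot x\le b$ is valid for $\mathcal P$ and anchored at $Z$ if and only if $b=a\cdot(z+v(Z))$ and*

$$a\in V_S^\perp,\qquad a\cdot\big(v(Y)-v(Z)\big)\le0\quad\forall\,Y\in\mathcal Y_S.\tag{3}$$

**Proof.** The solutions that contain $Z$ correspond to the solutions of the instance with users $P\setminus S$ and $m-|Z|$ vehicles. That instance has reserve at least two. By Theorem 1, the solutions containing $Z$ have affine hull $z+v(Z)+V_S$. Equality therefore holds on all of them exactly when $b=a\cdot(z+v(Z))$ and $a\in V_S^\perp$.

It remains to show that, modulo $V_S$, the vectors $v(X)$ of the solutions are the same as the vectors $v(Y)$ with $Y\in\mathcal Y_S$.

Let $Y\in\mathcal Y_S$. By Proposition 1, it is contained in a solution $X$. The other routes of $X$ avoid $S$, so $v(X)-v(Y)\in V_S$ by Proposition 3.

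Conversely, let $X$ be a solution. Let $S'$ consist of the users outside $S$ with no node adjacent to $N(S)$ in $X$. Then $Y=X-S'$ belongs to $\mathcal Y_S$, and (1) gives

$$v(X)-v(Y)=v(X-S)-v(Y-S).$$

The right-hand side lies in $V_S$ by Proposition 3. $\square$

### 5.3 Separation and lifting

Let $\mathcal R_s$ be the set of points that satisfy all valid inequalities of order at most $s$.

**Theorem 2.** *Let $s\ge1$ and $\rho\ge s+2$. Then $\mathcal R_s$ is defined by the valid equations and the facet-defining inequalities of $\mathcal P$ of order at most $s$. Each of the following tasks can be performed in time $n^{O(s)}$ times a polynomial in the input size.*

*(i) Construct a linear system with $n^{O(s)}$ variables and constraints whose projection is $\mathcal R_s$.*

*(ii) Given a rational point $x^*$, either conclude that $x^*\in\mathcal R_s$, or return a valid equation or a facet-defining inequality of $\mathcal P$ that $x^*$ violates.*

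*(iii) Given a rational inequality, decide whether it is valid and of order at most $s$. If so, decide whether it defines a facet, and write it as a valid equation plus a non-negative combination of facet-defining inequalities of order at most $s$.*

**Proof.** Enumerate the $n^{O(s)}$ plans $Z$ with at most $s$ users, and write $S=U(Z)$. By Proposition 7 and Farkas' lemma, a point satisfies all valid inequalities anchored at $Z$ exactly when it belongs to

$$z+v(Z)+V_S+\operatorname{cone}\{v(Y)-v(Z):Y\in\mathcal Y_S\}.\tag{4}$$

Imposing membership in (4) for every $Z$ proves (i).

By Theorem 1, adding a valid equation to an inequality allows us to replace its normal by the orthogonal projection onto $V$. Let $K_Z$ be the cone of vectors $a\in V$ that satisfy (3). The solutions containing $Z$ are the vertices of a non-empty face $F_Z$, obtained by fixing the arcs of $Z$ at one. Proposition 7 says that $K_Z$ is the normal cone of $\mathcal P$ at $F_Z$, taken within the direction space $V$. It is therefore pointed, and its extreme rays are the normals of the facets that contain $F_Z$. These facets are themselves anchored at $Z$.

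Consider the linear function

$$\varphi(a)=\sum_{Y\in\mathcal Y_S}a\cdot\big(v(Z)-v(Y)\big).$$

It is non-negative on $K_Z$. If it vanishes at $a\in K_Z$, then $-a\in K_Z$ as well, so $a=0$. Hence $\Delta_Z=\{a\in K_Z:\varphi(a)=1\}$ is a possibly empty polytope, given by $n^{O(s)}$ explicit constraints. Its vertices correspond to the facets that contain $F_Z$.

For (ii), first test whether $x^*\in z+V$, and return a violated equation if not. Otherwise, maximize $a\cdot(x^*-z-v(Z))$ over each non-empty $\Delta_Z$. If a maximum is positive, an optimal vertex gives a violated facet-defining inequality. If none is, then $x^*\in\mathcal R_s$.

For (iii), test the conditions of Proposition 7 for each $Z$. If they hold, project the normal onto $V$. A zero projection means that the inequality is a valid equation. Otherwise, scale the projection into $\Delta_Z$. The inequality defines a facet exactly when this point is a vertex. In any case, write the point as a convex combination of vertices. The right-hand sides combine in the same way, because $a\cdot(z+v(Z))$ is linear in $a$. This also proves the first sentence of the theorem.

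Optimal vertices and convex decompositions in an explicitly given rational polytope can be found in polynomial time (Grötschel et al., 1988). $\square$

**Example 3.** Every supporting inequality $\sum_{(i,j)\in F}x_{ij}\le1$ has order at most two, however large the arc set $F$ is. With four spare vehicles, one linear program of polynomial size therefore implies all clique inequalities of the arc conflict graph. A point that violates one of them can be cut off in polynomial time by a facet or an equation.

**Remark 1.** The constructions do not use $m$. If the reserve is too small, their output is valid for an unlimited fleet and hence for $\mathcal P$. Only completeness and the facet guarantee may be lost.

**Remark 2.** Theorems 1 and 2 also hold for the convex hull in the variables $(x,B)$, with one time $B_i$ per user node. Regard feasible service times as part of a route, and append them to $x(Y)$, with zeros for unvisited nodes. Fix one timing for each $z_i$. Deletion preserves the remaining times, so (1) holds in the new coordinates and the proofs are unchanged. By convexity, the spanning routes, the anchors and the members of $\mathcal Y_S$ can be restricted to vertices of their polytopes of feasible timings. A plan with $O(s)$ users has $(s+1)^{O(s)}$ such vertices.

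## 6 The Known Inequalities

### 6.1 Recognizing facets

If we only want to recognize a facet, the exponent of $n$ need not depend on $s$. Let $a\ge0$ be supported on arcs with both ends in $N(S)$, and let $a\cdot x\le b$ be valid for an unlimited fleet. All of (C29)–(C40) have this form.

Call a plan $Y$ *tight* if it serves all users of $S$, each of its routes serves a user of $S$, and $a\cdot x(Y)=b$. Let $\mathcal T$ be the set of tight plans with at most four users outside $S$.

**Proposition 8.** *Suppose that every member of $\mathcal T$ has at most $\rho-2$ routes. The face of $\mathcal P$ defined by $a\cdot x\le b$ is empty if $\mathcal T$ is empty. Otherwise, its affine hull is*

$$\operatorname{aff}\{z+v(Y):Y\in\mathcal T\}+V_S.\tag{5}$$

*Consequently, whether the inequality defines a facet can be decided*

*(a) in time $|S|^{O(|S|)}$ times a polynomial in the input size, if $\rho\ge|S|+2$;*

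*(b) in polynomial time for (C40) with a path of any length, if $\rho\ge4$ and $Q$ is fixed.*

**Proof.** Deleting users outside $S$ from a tight plan keeps every arc with a positive coefficient. The value cannot rise above $b$, by validity for an unlimited fleet, so the plan stays tight.

If a tight plan has $h\ge5$ users outside $S$, at most $2h-1$ of its arcs join their nodes. Two of these users are then non-adjacent, and (1) writes the vector $v$ of the plan as an affine combination of those of smaller tight plans. By induction, it is an affine combination of the $v(Y)$ with $Y\in\mathcal T$. A solution on the face consists of a tight plan and of routes that avoid $S$, so it lies in (5).

Conversely, the inequality is anchored at each $Y\in\mathcal T$. As in the proof of Proposition 7, the solutions containing $Y$ have affine hull $z+v(Y)+V_S$. This proves (5), whose dimension can be compared with $\dim V$.

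For (a), there are $|S|^{O(|S|)}\,O(n^4)$ candidates for $\mathcal T$, each with at most $|S|$ routes.

For (b), let $S$ consist of the users with a node on the path. A tight plan omits exactly two arcs of the path and contains the three remaining segments. The first and last segments contain $i$ and $i'$ and so share a route. The plan thus has at most two routes. A user with only one node on the path is on board when the segment of that node is entered or left. There are therefore at most $6Q$ such users, unless $\mathcal T$ is empty. A member of $\mathcal T$ is specified by the two omitted arcs, at most four other users, and an arrangement of at most $6Q+11$ segments and nodes on two routes. $\square$

### 6.2 The vehicle-indexed polytope

Let $\widehat{\mathcal P}$ be the convex hull of the vectors $(x^1,\dots,x^m)$ obtained by assigning the routes of a solution to distinct vehicles.

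**Proposition 9.** *If $\rho\ge2$, then $\dim\widehat{\mathcal P}=m\dim\mathcal P+(m-1)n$. Moreover, none of (C29), (C30) and (C33)–(C39) defines a facet of $\widehat{\mathcal P}$.*

**Proof.** Let $y_i(x)$ be the flow leaving node $i$. For $i\in P$, it vanishes on $V$, equals $1$ on $z_i$ and vanishes on the other $z_j$. Each $x^k$ lies in $V\oplus\operatorname{span}\{z_i:i\in P\}$, and $\sum_ky_i(x^k)=1$ for each $i\in P$. This gives the upper bound on the dimension.

Any two vehicles $k$ and $l$ can be set aside, since $\rho\ge2$. Let a superscript denote the vehicle. Moving a lone user $i$ from $l$ to $k$ gives the direction $z_i^k-z_i^l$. The exchange in the proof of Theorem 1 gives $v^k(r)-v^k(r-\{i\})+z_i^k-z_i^l$. These directions span a space of the claimed dimension.

The appendix shows that the slack of each listed inequality equals $\sum_kg(x^k)$, where $g$ is linear, homogeneous and non-negative on every route. Suppose that the inequality defines a facet. Each $g(x^k)$ vanishes on this facet, so on $\widehat{\mathcal P}$ it equals a constant $\lambda_k$ times the slack. Since the face is proper, some feasible route $r$ has $g(x(r))>0$. For any $k\ne l$, there is a solution in which vehicle $k$ performs $r$ and vehicle $l$ is idle. Thus $\lambda_k>0=\lambda_l$, and exchanging $k$ and $l$ gives a contradiction. $\square$

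## 7 Limits of the Approach

Unless P = NP, the reserve in Theorem 1 cannot be lowered, and the facet test of Proposition 8(a) cannot be made polynomial in $|S|$. Even finding the best right-hand side of an inequality on $s$ users requires a reserve that grows with $s$.

**Proposition 10.** *The following problems are NP-hard under polynomial-time Turing reductions:*

*(a) computing $\dim\mathcal P$, given that $\rho\ge1$;*

*(b) for fixed $s\ge3$, maximizing $\sum_{i=1}^sx_{0i}$ over $\mathcal P$, given that $\rho\ge s-2$;*

*(c) deciding whether a subtour elimination constraint (C29) defines a facet of $\mathcal P$, with an unlimited fleet.*

**Proof.** We reduce from the Hamiltonian path problem. Given a graph $G$ on $h$ vertices, create one user of load $Q$ per vertex, with both nodes at a site of its own. Two sites are at distance $1$ if their vertices are adjacent, and $2$ otherwise. The depot is at distance $1$ from each site. Service times are $1$ and the windows are $[M,M+3h-2+\kappa]$, for integers $M\ge1$ and $\kappa\ge0$. No other time constraint is binding. Users are served one at a time, and a route through all of them is feasible exactly when at most $\kappa$ consecutive pairs of users are non-adjacent.

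For (a) and (b), take $\kappa=0$, $Q=s$ and $M=3h+2s$. Add users $1,\dots,s$ with unit loads and service times, at one new site at distance $M$ from all other points. Fix the service times of $1,\dots,s,1',\dots,s'$ at $M,\dots,M+2s-1$. Any set of new users can share a vehicle. No vehicle can serve both old and new users, since all their windows lie in $[M,2M)$. Hence $m_0=2$ exactly when $G$ has a Hamiltonian path, and the new users can occupy at most $\rho+1$ vehicles.

The maximum in (b) is $\min\{s,\rho+1\}$. Decrease $m$ from $h+s$ until this value first drops. This happens at $\rho=s-2$ and reveals $m_0$, and every query respects the promise.

For (a), let $s=3$. By Theorem 1, the dimension is constant while $\rho\ge2$. It drops at $\rho=1$, because the equation $x_{21'}+x_{31'}+x_{32'}=1$ holds exactly when the new users occupy at most two vehicles. The same search therefore finds $m_0$.

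For (c), return to the instance without new users. Let $G$ consist of ten disjoint copies of a graph $G_0$, and let $\kappa=18$. The subtour elimination constraint on $P\cup D$ is tight exactly at the single-route solutions. If $G_0$ has no Hamiltonian path, every order of the users has at least $19$ non-adjacent consecutive pairs, and the face is empty.

Otherwise, some order has only nine such pairs. On $\mathcal P$, all variables are affine functions of the $x_{i'j}$ with $i\ne j$. Suppose that $\sum f_{ij}x_{i'j}$ is constant on the face. Given distinct users $i,j,k,l$, move them in this sequence to the end of the order, and close the order into a cycle. This cycle has at most $9+4+5=18$ non-adjacent consecutive pairs. Opening it at $(i,j)$ or at $(k,l)$ gives two feasible routes, so $f_{ij}=f_{kl}$. Since $h\ge10$, all the $f_{ij}$ are equal. The face is proper and satisfies only one additional independent equation, so it is a facet. $\square$

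## 8 Conclusion

For identical vehicles and travel times that satisfy the triangle inequality, the affine hull of the DARP polytope can be computed in polynomial time for all feasible fleet sizes except the two smallest. With $s+2$ spare vehicles, the facets of any fixed order $s$ can be separated in polynomial time. Both theorems use only a feasibility test for routes and the fact that deleting a user preserves feasibility. They therefore also cover user-specific ride time limits and the pick-up and delivery problem with time windows.

The algorithms have not been implemented, and the enumeration in Theorem 2 is large even for $s=2$. How much the equations and the facets of low order improve the bounds on benchmark instances remains to be measured.

## Appendix

**Details of the proof of Proposition 9.** For node sets $H$ and $H'$, let $x(H:H')$ be the flow from $H$ to $H'$. Write $x(H)=x(H:H)$ and $\bar H=N\setminus H$. For $H\subseteq P\cup D$, put $\sigma(H)=\{i'\notin H:i\in H\cap P\}$. In each case below, the degree equations turn the slack into the stated function $g$. We check that $g\ge0$ on a single route.

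*Case 1.* Inequality (C29) is $x(H)+x(\sigma(H):H)\le|H|-1$. For a fixed $u\in H$, take

$$g=x(\bar H:H)-x(\sigma(H):H)-y_u .$$

A route that visits $u$ enters $H$, and by precedence its first entry does not come from $\sigma(H)$. Inequality (C30) follows by reversing all arcs and exchanging pick-ups with drop-offs.

*Case 2.* Let $H_j=\{i_1,\dots,i_j\}$ and $H=H_h$, where $h\ge3$. Inequality (C33) is

$$\sum_{j<h}x(i_j:H_{j+1})+x(H\cup\sigma(H):i_1)\le h-1.$$

Take

$$g=\sum_{j<h}x(i_j:\bar H_{j+1})-x(H\cup\sigma(H):i_1).$$

The last term is at most one. If it equals one, some other node of $H$ precedes $i_1$ on the route. If the sum were zero, the route would have to continue from $i_1$ through $i_2,\dots,i_h$, and would visit that node twice. Inequality (C34) follows by the same reversal as in Case 1.

*Case 3.* Let $U_1,\dots,U_h\subseteq P\cup D$ be disjoint, with $i_l,i'_{l+1}\in U_l$ and indices taken cyclically. Inequalities (C35)–(C37) have the form

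$$\sum_lx(U_l)+\ell(x)\le\sum_l|U_l|-h-1,$$

where $\ell(x)$ is, respectively,

$$0,\qquad \sum_{l=2}^{h-1}x_{i_1i_l}+\sum_{l=3}^{h}x_{i_1i'_l},\qquad \sum_{l=2}^{h-2}x_{i'_1i_l}+\sum_{l=2}^{h-1}x_{i'_1i'_l}.$$

They are valid for every instance (Ruland and Rodin, 1997; Cordeau, 2003, Propositions 5 and 6). Take

$$g=\sum_lx(\bar U_l:U_l)-\ell(x)-\sum_ly_{i_l}-y_{i_1}.$$

A route that does not serve $i_1$ has $\ell=0$ and enters $U_l$ whenever it serves $i_l$, so $g\ge0$.

Now consider a route that serves $i_1$, and ignore time and capacity. If it misses one of the $h$ users, choose $l$ with $i_l$ missing and $i_{l+1}$ present. The route has at most one arc counted in $\ell$. Insert $i_l$ next to $i'_{l+1}$, on a side that does not break this arc, and insert $i'_l$ just before the final depot. The first insertion adds no entry into any of the sets, and the second adds at most one. Since $y_{i_l}$ rises by one, $g$ does not increase.

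Repeat until all $h$ users are served. Then $g$ is the slack of the same inequality in the instance formed by the users of this route, without time or capacity limits and with each $U_l$ restricted to the route. Hence $g\ge0$.

*Case 4.* Inequality (C39), which includes (C38), is

$$x(H)+\sum_{l=1}^hx(T_l)\le|H|+\sum_{l=1}^h|T_l|-2h,$$

where $H,T_l\subseteq P\cup D$, $\{i_l,i'_l\}\subseteq T_l$ and $H\cap T_l=\{i_l\}$. Take

$$g=x(H:\bar H)+\sum_lx(T_l:\bar T_l)-2\sum_ly_{i_l}.$$

A route that serves $i_l$ leaves $T_l$ at or after $i'_l$. Its arc out of $i_l$ either leaves $H$, or ends in $H\setminus T_l$ and is a second exit from $T_l$. Each user $i_l$ on the route thus accounts for two units of the positive terms, and no unit is counted twice. $\square$
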